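# A Short Convergence Proof for Experiment Design in Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm MARKOV-DESIGN of Mutný, Janik and Krause chooses policies so that the empirical distribution of the executed trajectories approaches an optimal design. We give a short proof of its high-probability convergence theorem. Evaluating the smoothed objective at one test point gives a recursion that holds for both variants of the algorithm and contains a negative term that cancels the sampling variance. Hoeffding's lemma and Markov's inequality are the only probabilistic tools. The printed theorem needs corrections, chiefly to one constant, and we show by examples that each is necessary.

## 1 Introduction

When experiments are trajectories of a Markov chain, the experimenter chooses only their distribution. Mutný, Janik and Krause (2023), henceforth MJK, therefore replan after every episode. For a convex design objective $F$, their main theorem states that the empirical distribution $\eta_T$ of $T$ trajectories satisfies

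$$F(\eta_T)-F(\eta^*)\le \mathcal O\Bigg(\frac1T\sqrt{\sum_{t=1}^T\|\nabla F(\eta_t)\|_\infty^2\,\log(T/\delta)}\Bigg)\tag{1}$$

with probability $1-\delta$. The explicit form in their appendix has a further term of order $\sqrt{\log T/T}$.

Their proof obtains smoothness of a surrogate objective by conjugate duality. It derives a Frank–Wolfe recursion for one variant of the algorithm and reduces the other variant to it. It bounds the noise by Azuma's inequality, and it compares the gradients of the two objectives through a resolvent.

**Cancellation.** Smoothing gives more than a bound on curvature. A step towards the optimum also gains a multiple of the squared gradient, which the usual recursion discards. This gain is large enough to pay for the variance of the sampled trajectory.

**Contribution.** We prove the theorem from one recursion that keeps this gain. The proof uses no conjugates, no resolvents and no second analysis for the second variant. When $\delta$ is fixed or polynomially small in $T$, one application of Markov's inequality suffices, and the gradients along the path need not be bounded at all. A union bound and a first-order condition then give the path-dependent bound for every $\delta$.

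## 2 Background and Related Work

**Environment.** Let $\mathcal T$ be the finite set of trajectories, and let $\Delta\subset\mathbb R^{\mathcal T}$ be the probability simplex, with vertices $e_\tau$. Its Euclidean diameter is at most $\sqrt2$. Policies and their mixtures realize a compact convex set $\mathcal P\subseteq\Delta$ of distributions. We use nothing else about the chain.

### 2.1 Related Work

**Frank–Wolfe with sampled steps.** The telescoping argument for step size $1/(t+1)$ appears in Berthet and Perchet (2017), whom MJK follow, and we use it too. Agrawal and Devanur (2014) combine Frank–Wolfe with smoothing for bandits with concave rewards. Apart from MJK, the closest analysis we know is that of Do et al. (2023). It treats the linear oracle using Moreau smoothing, and it bounds the noise by Azuma's inequality with a global Lipschitz constant.

**Smoothing.** The envelope is due to Moreau (1965), and its algorithmic use follows Nesterov (2005). The negative quadratic term is known in deterministic optimization, where it pays for decreasing the smoothing parameter (Tran-Dinh et al., 2018; Yurtsever et al., 2018). Building a test point from the previous projection is in the spirit of Blackwell (1956).

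**Concentration.** Harvey et al. (2019) and Liu et al. (2023) control the noise of stochastic gradient methods through terms of the descent inequality itself. A union bound over exponents is also standard (see Howard et al., 2021). What we add is the observation that, for MARKOV-DESIGN, the quadratic term of the envelope matches the variance in Hoeffding's lemma.

## 3 MARKOV-DESIGN: Problem Statement

Let $F:\Delta\to\mathbb R$ be convex, let $\eta^*$ minimize $F$ over $\mathcal P$, and put $\eta_t=\frac1t\sum_{s\le t}e_{\tau_s}$. The first trajectory is arbitrary. After episode $t\ge1$, the algorithm selects $q_t\in\mathcal P$ and draws $\tau_{t+1}\sim q_t$. With $\gamma=1/(t+1)$, the update is
$$\eta_{t+1}=\eta_t+\gamma(e_{\tau_{t+1}}-\eta_t).$$

**Variants: EXACT and ONE-STEP.** Suppose the algorithm is run on a convex differentiable function $f$. Define
$$G_t(q)=f\big(\eta_t+\gamma(q-\eta_t)\big),\qquad A_t(q)=f(\eta_t)+\gamma\nabla f(\eta_t)^\top(q-\eta_t).$$
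EXACT minimizes $G_t$ over $\mathcal P$ up to an error $\gamma\varepsilon_t$. ONE-STEP minimizes $A_t$ over $\mathcal P$, and for it we set $\varepsilon_t=0$. Ties are broken arbitrarily. Convexity gives $A_t\le G_t$, so both variants satisfy

$$A_t(q_t)\le G_t(\eta^*)+\gamma\varepsilon_t.\tag{2}$$

This is the only property of the selection rule that the proofs use.

**Smoothed objective.** For $\mu>0$ and $\eta\in\mathbb R^{\mathcal T}$, let

$$F_\mu(\eta)=\min_{z\in\Delta}\Big\{F(z)+\frac1{2\mu}\|\eta-z\|_2^2\Big\}.\tag{3}$$

## 4 Convergence Theory

We state the assumption of MJK in the form in which their proofs apply it.

**Assumption 1 (Regularity).** The function $F$ is convex, differentiable and Lipschitz on $\Delta$, with $B:=\sup_\Delta\|\nabla F\|_2<\infty$. For $\eta,h\in\Delta$ and $\alpha\in(0,1)$,

$$F(\eta+\alpha(h-\eta))\le F(\eta)+\alpha\nabla F(\eta)^\top(h-\eta)+\frac{\alpha^2L_{\eta,\alpha}}2\|h-\eta\|_2^2,\tag{4}$$

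and $L:=\sup L_{\eta,\alpha}<\infty$.

Thus $F$ and $\frac L2\|\cdot\|_2^2-F$ are both convex, and the Hessian of any mollification of $F$ along $\Delta$ lies between $0$ and $LI$. This gives the usual Lipschitz form of smoothness:

$$(\nabla F(x)-\nabla F(y))^\top v\le L\|x-y\|_2\|v\|_2\qquad\text{for }x,y\in\Delta,\ \textstyle\sum_\tau v(\tau)=0.\tag{5}$$

**Theorem 1 (Convergence with high probability).** *Under Assumption 1, let $T\ge2$, $\delta\in(0,1)$ and $\ell=\log(1/\delta)$. Run EXACT or ONE-STEP on $F_\mu$ with $\mu=\sqrt{\log T/T}$. With probability at least $1-\delta$,*

$$F(\eta_T)-F(\eta^*)\le\frac{F(\eta_1)-F(\eta^*)}T+\Big(2+\frac{\|\nabla F(\eta_T)\|_2^2}2\Big)\mu+\frac1T\sum_{t<T}\varepsilon_t+\min\{R_0,R_2,R_\infty\},\tag{6}$$

*where*

$$R_0=\frac{\mu\ell}{\log T},\qquad R_2=\frac1T\sqrt{\ell\sum_{t<T}\|\nabla F(\eta_t)\|_2^2},\qquad R_\infty=\frac1T\sqrt{2\ell\sum_{t<T}\|\nabla F(\eta_t)\|_\infty^2}+\sqrt2LB\mu.$$

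The proof is in Appendices A and B. Choosing $R_\infty$ gives the explicit inequality of MJK,

$$F(\eta_T)-F(\eta^*)\le\frac{F(\eta_1)-F(\eta^*)}T+\frac1T\sqrt{2\sum_{t=1}^T\|\nabla F(\eta_t)\|_\infty^2\log\frac2\delta}+C\sqrt{\frac{\log T}T}+\frac1T\sum_{t<T}\varepsilon_t,\tag{7}$$

with $C=2+B^2/2+\sqrt2LB$.

The other two choices do not involve $L$, which can be large in experiment design. They remain valid for nonsmooth Lipschitz objectives such as E-design, with subgradients in place of gradients. For $\delta\ge T^{-k}$, the choice $R_0$ gives (7) with $C=2+k+B^2/2$, even with the sum of gradients deleted.

**Relation to the printed statement.** Four points of the original statement need correction. Appendix C gives a counterexample for each.

1. *The constant.* MJK print (7) with $C=3+2/T$. No absolute constant is valid, so $C$ must depend on the instance.

2. *The short form.* With exact solves, (1) follows from (7) by absorbing the additive terms. This is valid whenever $\frac1T\sum_{t\le T}\|\nabla F(\eta_t)\|_\infty^2\ge\kappa^2$ for a constant $\kappa>0$, because the expression inside $\mathcal O(\cdot)$ is then at least $\kappa\mu$. If the gradients vanish, (1) can fail, and (7) is the correct statement.

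3. *The domain of smoothing.* MJK write the minimum in (3) over $\mathcal P$, but their argument needs the iterates $\eta_t$ to lie in that domain. We therefore use $\Delta$, which equals $\mathcal P$ for deterministic chains. For the minimum over $\mathcal P$, our proof still gives the bound with $R_0$, and hence (7) for $\delta\ge T^{-k}$ (Remark 1). We claim no more for that version, since (7) fails for it at exponentially small $\delta$.

4. *Inexact solves.* We measure the error $\varepsilon_t$ in the subproblem objective $(t+1)G_t$. The printed condition compares values of $F_\mu$ at the selected distributions, and it does not imply convergence.

Inequality (2) also gives the companion result of MJK for both variants at once. Here the argument is the standard one.

**Theorem 2 (Convergence in expectation).** *Under Assumption 1, either variant run on $F$ satisfies, for all $T\ge1$,*
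$$\mathbb E F(\eta_T)-F(\eta^*)\le\frac1T\,\mathbb E\Bigg[F(\eta_1)-F(\eta^*)+\sum_{t<T}\Big(\frac{L_{\eta_t,1/(t+1)}}{t+1}+\varepsilon_t\Big)\Bigg].$$

## 5 Conclusion

Both variants of MARKOV-DESIGN satisfy the comparison (2) with a step towards the optimum. For the smoothed objective, that step gains enough to offset the sampling noise. The convergence theorem follows by summing one recursion.

---

# Supplementary Material

## A Smoothing Technique

The function $F_\mu$ is convex, since it is a partial minimum of a jointly convex function. Fix $\eta\in\Delta$, let $z$ be the minimizer in (3), and put $g=(\eta-z)/\mu$. Then $F_\mu(\eta)=F(z)+\frac\mu2\|g\|_2^2$.

**Lemma 1 (Test points).** *We have $\nabla F_\mu(\eta)=g$. For $y\in\mathbb R^{\mathcal T}$, $w\in\Delta$ and $\gamma\in(0,1)$,*

$$F_\mu(y)\le F_\mu(\eta)+g^\top(y-\eta)+\tfrac1{2\mu}\|y-\eta\|_2^2,\tag{8}$$

$$F_\mu((1-\gamma)\eta+\gamma w)\le(1-\gamma)F_\mu(\eta)+\gamma F(w)-\gamma(1-\gamma)\tfrac\mu2\|g\|_2^2,\tag{9}$$

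$$\tfrac\mu2\|g\|_2^2\le F(\eta)-F_\mu(\eta)\le\tfrac\mu2\|\nabla F(\eta)\|_2^2.\tag{10}$$

*Proof.* For (8), use $z$ as a test point in the definition of $F_\mu(y)$ and expand the square. By (8), the only possible subgradient of $F_\mu$ at $\eta$ is $g$, so $\nabla F_\mu(\eta)=g$.

For (9), use the test point $(1-\gamma)z+\gamma w$. By convexity of $F$, its value is at most
$$(1-\gamma)F(z)+\gamma F(w)+(1-\gamma)^2\tfrac\mu2\|g\|_2^2,$$
which equals the right side of (9).

Taking $w=\eta$ in (9), dividing by $\gamma$ and letting $\gamma\to0$ gives the left half of (10). For the right half, convexity gives
$$F(\eta)-F_\mu(\eta)\le\mu\nabla F(\eta)^\top g-\tfrac\mu2\|g\|_2^2\le\tfrac\mu2\|\nabla F(\eta)\|_2^2.\qquad\square$$

## B Formal Results and Proofs

### B.1 Concentration Results

Hoeffding's lemma (Hoeffding, 1963) states that a centered random variable $\xi$ with values in an interval of length $2b$ satisfies $\mathbb Ee^{\lambda\xi}\le e^{\lambda^2b^2/2}$ for all real $\lambda$.

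**Lemma 2 (Noise minus variance).** *Let $(\xi_t)_{t<T}$ be an adapted sequence. Suppose that, given the past, $\xi_t$ is centered and lies in an interval of length $2b_t$, where $b_t$ is determined by the past. Put $M=\sum_{t<T}\xi_t$ and $V=\sum_{t<T}b_t^2$. For $\mu>0$ and $\ell=\log(1/\delta)$, with probability at least $1-\delta$,*
$$M-\frac\mu2V\le\frac{\log2}\mu+\min\Big\{\frac\ell\mu,\ \sqrt{2\min(\ell,2T)\,V}\Big\}.$$

*Proof.* Applying Hoeffding's lemma conditionally at each step gives $\mathbb E\exp(\lambda M-\lambda^2V/2)\le1$. Use Markov's inequality at $\lambda=m\mu$ with failure probability $2^{-m}\delta$. Then, with probability at least $1-\delta$, every integer $m\ge1$ satisfies
$$M-\frac\mu2V\le\frac{\log2}\mu+\frac{(m-1)\mu V}2+\frac\ell{m\mu}.$$
The choice $m=1$ gives the first bound. If $V>0$, the choice $m=\lceil\mu^{-1}\sqrt{2\ell/V}\,\rceil$ makes each of the last two terms at most $\sqrt{\ell V/2}$. Finally, $M\le2\sum_tb_t\le\sqrt{4TV}$ always holds, which covers the cases $V=0$ and $\ell>2T$. $\square$

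### B.2 Adaptive Method: Proofs

Subtracting a constant from $F$, we assume that $F(\eta^*)=0$.

**Proof of Theorem 1.** Let $z_t$ and $g_t$ be the vectors of Appendix A at $\eta=\eta_t$. Put
$$\xi_t=g_t^\top(e_{\tau_{t+1}}-q_t),\qquad b_t=\tfrac12\big(\max_\tau g_t(\tau)-\min_\tau g_t(\tau)\big).$$
These satisfy the hypotheses of Lemma 2, and $2b_t^2\le\|g_t\|_2^2$.

*The recursion.* With $\gamma=1/(t+1)\le\frac12$,

$$\begin{aligned}
F_\mu(\eta_{t+1})&\overset{(8)}\le A_t(q_t)+\gamma\xi_t+\gamma^2/\mu\\
&\overset{(2)}\le G_t(\eta^*)+\gamma(\varepsilon_t+\xi_t)+\gamma^2/\mu\\
&\overset{(9)}\le(1-\gamma)F_\mu(\eta_t)+\gamma\big(\varepsilon_t+\xi_t-\tfrac\mu2b_t^2\big)+\gamma^2/\mu.
\end{aligned}$$

Multiply by $t+1$ and sum over $t<T$ to obtain

$$TF_\mu(\eta_T)\le F_\mu(\eta_1)+\sum_{t<T}\varepsilon_t+\frac{\log T}\mu+M-\frac\mu2V.$$

Now divide by $T$, apply (10) at $\eta_1$ and $\eta_T$, and apply Lemma 2. Since $\log(2T)/(\mu T)\le2\mu$, this proves (6) with its last term replaced by
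$$\min\{R_0,R\},\qquad R=\frac1T\sqrt{2\min(\ell,2T)\,V}.$$

*The two norms.* By (10), $2b_t^2\le\|g_t\|_2^2\le\|\nabla F(\eta_t)\|_2^2$, so $R\le R_2$.

For $R_\infty$, suppose that $g_t\ne0$ and let $j$ index a smallest coordinate of $g_t$. The coordinates of $g_t$ sum to zero, so $g_t(j)<0$ and $z_t(j)=\eta_t(j)-\mu g_t(j)>0$. Moving a little mass of $z_t$ from $j$ to any $i$ is therefore feasible in (3), and optimality of $z_t$ gives

$$g_t(i)-g_t(j)\le\partial_iF(z_t)-\partial_jF(z_t).\tag{11}$$

Since $\|z_t-\eta_t\|_2=\mu\|g_t\|_2\le\mu B$, inequalities (11) and (5) yield
$$b_t\le\|\nabla F(\eta_t)\|_\infty+LB\mu/\sqrt2.$$
This also holds when $g_t=0$. By the triangle inequality,
$$\sqrt V\le\sqrt{\sum_{t<T}\|\nabla F(\eta_t)\|_\infty^2}+LB\mu\sqrt{T/2}.$$
Bounding $\min(\ell,2T)$ by $\ell$ for the first summand and by $2T$ for the second gives $R\le R_\infty$. $\square$

**Remark 1.** Suppose the minimum in (3) is taken over $\mathcal P$. The proofs of (8), of (9) with $w=\eta^*$, and of the right half of (10) are unchanged. The test point $\eta^*$ gives $F_\mu(\eta_1)\le1/\mu$. Hence (6) holds with $R_0$ as its last term and $1/(\mu T)$ as its first.

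**Proof of Theorem 2.** Put $\xi_t=\nabla F(\eta_t)^\top(e_{\tau_{t+1}}-q_t)$. Convexity gives $G_t(\eta^*)\le(1-\gamma)F(\eta_t)$. By (4) and (2),
$$F(\eta_{t+1})\le A_t(q_t)+\gamma\xi_t+\gamma^2L_{\eta_t,\gamma}\le(1-\gamma)F(\eta_t)+\gamma(\varepsilon_t+\xi_t)+\gamma^2L_{\eta_t,\gamma}.$$
Multiply by $t+1$, sum over $t<T$, and use $\mathbb E\xi_t=0$. $\square$

## C Discussion on the Statement

These examples justify the four corrections in Section 4 and are not used in the proofs. In each, an episode consists of one decision, and different actions lead to disjoint sets of trajectories. All four objectives satisfy Assumption 1.

**1. The constant cannot be absolute.** Take one action, uniform on $N=2T$ trajectories, and let
$$F(\eta)=\sum_\tau\sqrt{\eta(\tau)^2+N^{-2}}.$$
Then $\|\nabla F\|_\infty\le1$, $F\le2$ and $F(\eta^*)=\sqrt2$. At least half of the trajectories are unvisited, so $F(\eta_T)\ge3/2$ surely. For fixed $\delta$ and absolute constants, the right sides of (1) and (7) tend to zero.

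**2. The additive term cannot be dropped.** Take four deterministic actions and the fixed objective
$$F(\eta)=(u^\top\eta)^4+(v^\top\eta)^2,\qquad u=(0,1,1,1),\quad v=(0,1,2,-2).$$
Let $T$ be large and $k=\lceil T^{3/5}\rceil$. Since $\nabla F_\mu(e_1)=0$, ONE-STEP may play action 1 for $T-k$ episodes and then play action 2.

Suppose that $t>T-k$ and $v^\top\eta_t=\pm1/t$. Since $u^\top\eta_t=\mathcal O(T^{-2/5})$, we have $t\nabla F(\eta_t)=\pm2v+o(1)$. By (10), $\|z_t-\eta_t\|_2=o(1/T)$, so $t\nabla F(z_t)=\pm2v+o(1)$ as well.

As $\eta_t$ is not optimal, $g_t\neq0$. By (11), the selected action minimizes the coordinates of $\nabla F(z_t)$. Hence $v^\top\eta_{t+1}=\mp1/(t+1)$, and by induction action 1 is never played again. Thus $F(\eta_T)-F(\eta^*)\ge T^{-8/5}$, whereas the right side of (1) is $\mathcal O\big(T^{-17/10}\sqrt{\log(T/\delta)}\big)$.

**3. Smoothing over $\mathcal P$ fails for exponentially small $\delta$.** Let $n=10^5$. The distribution $p_1$ of action 1 puts mass $1/100$ on a trajectory $\tau^\circ$ and spreads the rest evenly over $n$ others. The distribution $p_2$ of action 2 is uniform on $n$ further trajectories. Put
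$$d=p_1-p_2,\qquad F(\eta)=\big(\eta(\operatorname{supp}p_1)-\tfrac12\big)^2,$$
so that $\|\nabla F\|_\infty\le1$ and $F(\eta^*)=0$.

Until $\tau^\circ$ appears, the number $s_0=(\eta_t-p_2)^\top d/\|d\|_2^2$ lies in $[0,1/5]$. The minimizer over $\mathcal P$ is $z_t=p_2+sd$, where $s$ minimizes
$$(s-\tfrac12)^2+\frac{\|d\|_2^2}{2\mu}(s-s_0)^2.$$
Therefore $s>s_0$ and $g_t^\top d<0$, so ONE-STEP plays action 1.

Starting from action 1, we get $F(\eta_T)=1/4$ with probability at least $0.99^T$. For $\delta=0.99^T/2$ and any fixed $C$, the right side of (7) is at most $\sqrt{2\log(100/99)}+o(1)$, which is below $0.15$ for large $T$.

**4. The error must be measured in the subproblem.** MJK define the error of a choice $q_t$ as $F_\mu(q_t)-F_\mu(v_t)$, where $v_t$ minimizes $G_t$. Take two deterministic actions and $F(\eta)=(\eta(1)-\frac12)^2$, and always play action 1. Then $v_t=e_2$, and $F_\mu(e_1)=F_\mu(e_2)$ by symmetry. Every error in that sense is zero, yet the suboptimality stays at $1/4$.
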